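# Smoothed Analysis of the Euclidean Maximum-Cut Problem: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Etscheid and Röglin proved that the local search algorithm FLIP for the Maximum-Cut Problem has a polynomial smoothed number of steps if the nodes are points in a space of constant dimension and the weights are squared Euclidean distances. We show that the square cannot be dropped. For ordinary Euclidean distances, $n$ uniformly random points in the unit square admit with high probability a sequence of $2^{n^{\Omega(1)}}$ improving steps, even when the initial cut is uniformly random.

More generally, we classify all powers of the Euclidean distance. In every constant dimension $d\ge2$, the smoothed number of steps for the weights $\|x-y\|^p$ is polynomial if $p$ is an even integer. For every other $p>0$ it is $2^{n^{\Omega(1)}}$, however large the noise is.

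## 1 Introduction

One of the simplest ways to cluster a point set is to reassign single points for as long as this improves the objective. Such heuristics tend to be fast in experiments and slow in the worst case. The usual explanation is that slow instances rely on finely tuned numbers, which a little noise destroys. Smoothed analysis has confirmed this explanation for several geometric heuristics. We show that it fails for the Euclidean Maximum-Cut Problem.

An instance is a set $X\subseteq\mathbb R^d$ of $n$ points with edge weights $w(x,y)=\|x-y\|^p$, where $p>0$ is a constant. The weight of a cut $(X_1,X_2)$ is $\sum_{x\in X_1}\sum_{y\in X_2}w(x,y)$. A step of the FLIP algorithm moves one point to the other side so that the weight strictly increases. We call a sequence of such steps *improving*.

We use the model of Etscheid and Röglin [14]. An adversary places $n$ points in $[0,1]^d$, and every coordinate receives independent Gaussian noise with standard deviation $\sigma$. The *smoothed number of steps* is the expected length of the longest improving sequence, maximized over the adversary's choices.

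For $p=2$ and constant $d$, this number is polynomial in $n$ and $1/\sigma$ [14]. The proof summarizes all points that do not move by a constant number of parameters, and its authors point out that this step is specific to squared distances. That leaves open whether the restriction belongs to the proof or to the algorithm, most notably for $p=1$. We answer the question for every exponent.

**Theorem 1.** *Let $d\ge2$ and $p>0$ be constants.*

*(a) If $p$ is an even integer, then the smoothed number of steps of FLIP is bounded by a polynomial in $n$ and $1/\sigma$.*

*(b) Otherwise there is a constant $c>0$ such that, for all sufficiently large $n$ and every $\sigma>0$, the smoothed number of steps is at least $2^{n^c}$.*

The lower bound does not require the adversary to place the points cleverly, and it is not caused by rare events.

**Theorem 2.** *Let $d\ge2$ and let $p>0$ not be an even integer. There is a constant $c>0$ with the following property. Let $X$ consist of $n$ independent uniform points in $[0,1]^d$, or let $X$ arise from arbitrary points in $[0,1]^d$ by Gaussian noise with $\sigma\ge n^{-c}$. Then, with probability $1-o(1)$, there is an improving sequence of length at least $2^{n^c}$.*

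For Euclidean distances, the initial cut need not be adversarial either.

**Theorem 3.** *For $p=1$, Theorem 2 remains true if the sequence is required to start at a cut chosen uniformly at random.*

The hard instances are thus the typical ones: a random point set contains the finely tuned numbers among its subset sums. To our knowledge, this is the first superpolynomial smoothed lower bound for Maximum-Cut with single-node moves. For complete Euclidean instances of fixed dimension, we are not aware of an earlier superpolynomial bound even in the worst case. Like the upper bound in [14], our results concern the worst pivot rule.

### 1.1 Related Work

Smoothed analysis is due to Spielman and Teng [23]. Polynomial bounds under perturbation of the points are known for the 2-Opt heuristic [10] and for the $k$-means method [2].

Finding a locally optimal cut is PLS-complete [22]. If the *edge weights* are perturbed independently, then FLIP is polynomial on graphs of logarithmic degree [9] and at most quasi-polynomial on all graphs [13, 7]. On complete graphs it is polynomial with high probability, as shown by Angel et al. [1] and refined by Bibak et al. [5]. Our instances are complete graphs, so Theorem 2 separates noise on the points from noise on the distances.

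Manthey et al. [19] proved PLS-completeness for Euclidean and squared Euclidean weights when the dimension is part of the input. They also describe two results from Etscheid's thesis [12] on squared distances: a smoothed bound of $2^{O(d)}\mathrm{poly}(n,1/\sigma)$, and an exponential worst-case example in the plane in which some edges are omitted.

The closest earlier lower bound is by Michel and Scott [21]. They construct a sparse graph with independent random weights on which 3-FLIP, which moves up to three nodes at once, can take $2^{\Omega(\sqrt n)}$ steps from a random cut. They use Lueker's theorem on random subset sums [18] to tune the improvements of selected nodes with exponential precision, and we use this idea too. In our setting the graph cannot be designed, each point affects all improvements at once, and only single nodes move.

Several other ingredients have precedents. Lemma 5 is a variant of the second-moment bounds for multidimensional subset sums by Dyer and Frieze [8] and Becchetti et al. [4]. The abstract counter that we embed is a chain of four-cycles with geometrically decreasing weights, a type of example found in Kaznatcheev et al. [17]. Describing a distant cluster by its moments is the idea behind the fast multipole method [16]. Our proof of Theorem 1(a) follows the strategy of [14], with a grid argument like that of Manthey and van Rhijn [20].

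## 2 Outline of the Analysis

As in [14], we call a point *active* if it moves during the sequence under consideration, and *passive* otherwise. The passive points act on a point $u$ through a signed sum $\sum_y\pm w(u,y)$. For even $p$, this sum is a polynomial of constant degree in $u$. It has too few coefficients to make many active points nearly indifferent between the two sides, which gives Theorem 1(a).

For all other $p$, the function $w(u,\cdot)$ is singular at $u$. We use this to show that a suitable cut of the passive points produces any prescribed values at polynomially many active points, up to an exponentially small error.

This controls the passive points, but not the interactions among the active ones. A counter needs interactions on exponentially different scales, whereas all distances in a random point set are polynomially related. We therefore represent a bit of the counter by a group of points that move one after another.

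The ideal group is a regular $2K$-gon whose vertices alternate between the two sides. For two concentric polygons with radii $R<R'$, almost everything cancels. What remains is roughly $(R/R')^K$ times a cosine that depends on their relative rotation, and by symmetry it acts equally on every vertex. The radii thus set the sizes of the interactions and the rotations set their signs.

The interactions inside a polygon are large. However, we always switch a polygon on in one fixed order and off in the reverse order. Each vertex then sees the same configuration of its own polygon whenever it moves, and the passive points can cancel this contribution.

A random point set contains no polygons of the required precision. We replace each vertex by a cloud of input points, chosen so that all clouds have almost the same moments up to degree $K$ in their own rotated coordinates. Seen from another group, the symmetry then holds up to an exponentially small error.

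Section 4 provides the subset-sum statement behind both the clouds and the passive points. Sections 5 to 7 prove Theorem 2. Section 8 shows how to reach the counter from a random cut, and Section 9 proves Theorem 1.

## 3 Preliminaries and Notation

We write a cut as a map $s\colon X\to\{-1,+1\}$ and speak of negative and positive points. The *field* of $s$ is
$$f_s(x)=\sum_{y\in X}s(y)\,w(x,y).$$
Moving $u\in X$ changes the weight of the cut by $s(u)f_s(u)$. We call this the *improvement* of the move.

All constants, including those in asymptotic notation, may depend on $d$ and $p$. A parameter is *large* if it exceeds a suitable constant. For a matrix, $\|\cdot\|_\infty$ is the operator norm induced by the maximum norm. Up to and including Section 8, $p$ is not an even integer.

**Lemma 4.** *Let $\gamma\le1/4$. Let $H\colon[-1,1]^D\to\mathbb R^D$ be continuously differentiable with $\|H(0)\|_\infty\le\gamma$ and $\|H'-I\|_\infty\le\gamma$ everywhere. Then the image of $H$ contains $[-1+2\gamma,1-2\gamma]^D$. If $t$ is uniform in $[-1,1]^D$, then the distributions of $H(t)$ and $t$ have total variation distance at most $3D\gamma$.*

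*Proof.* For $v$ in the smaller cube, $t\mapsto t-H(t)+v$ is a contraction of $[-1,1]^D$ into itself. Its fixed point is the unique solution of $H(t)=v$. Since $0<|\det H'|\le(1+\gamma)^D$, the density of $H(t)$ on the smaller cube is at least $2^{-D}(1+\gamma)^{-D}$. The distance is therefore at most $1-\big(\frac{1-2\gamma}{1+\gamma}\big)^D\le3D\gamma$. □

**Lemma 5.** *There is an absolute constant $c_0$ with the following property. Let $0<\varepsilon\le1/2$, $m\ge c_0(D^2+D\ln(1/\varepsilon))$, and $q\ge c_0m$. Let $U_{j,a}$, for $j\in[m]$ and $a\in[q]$, be independent and uniform in $[-1,1]^D$. With probability at least $3/4$ there is an $a\in[q]^m$ with $\|\sum_jU_{j,a_j}\|_\infty\le\varepsilon$.*

*Proof.* By the local limit theorem [15, Section XVI.2], the sum of $m$ independent uniform variables in $[-1,1]$ has density
$$\sqrt{3/(2\pi m)}\,\big(e^{-3x^2/(2m)}+O(m^{-1/2})\big),$$
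uniformly in $x$. Let $E_a$ be the event that $a$ is a solution, let $P=\Pr[E_a]$, and put $P_m=\big(2\varepsilon\sqrt{3/(2\pi m)}\big)^D$. For large $c_0$ we have $P\ge P_m/2\ge e^{-m/2}$.

Suppose that $a$ and $a'$ agree in exactly $i$ positions. If $i=0$, then $E_a$ and $E_{a'}$ are independent. If $1\le i\le m/2$, conditioning on all vectors used by $a$ gives
$$\Pr[E_{a'}\mid E_a]\le2P_{m-i}\le2e^{iD/m}P_m\le4e^iP.$$
For $i>m/2$ the bound $4e^iP$ holds as well, because it exceeds $1$. Hence the number $S$ of solutions satisfies
$$\frac{\mathbf E[S^2]}{\mathbf E[S]^2}\le1+4\sum_{i\ge1}\binom mi\Big(\frac eq\Big)^i\le1+4(e^{em/q}-1)\le\frac43 .$$
The claim follows from $\Pr[S>0]\ge\mathbf E[S]^2/\mathbf E[S^2]$. □

## 4 Prescribing Sums over Random Points

We need a version of Lemma 5 for vectors $\varphi(y)\in\mathbb R^D$, where $y$ is a random point in $\mathbb R^d$ and $D$ is much larger than $d$.

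**Definition 6.** *Let $Q\subseteq\mathbb R^d$ be an axis-parallel cube of side length at most $6$, and let $\beta\ge D$ be an integer. A map $\varphi\colon Q\to\mathbb R^D$ is $\beta$-regular if there is a compact set $\Omega$ with the following properties.*

1. *The $\ell_\infty$-ball of radius $1/\beta$ around any point of $\Omega$ lies in $Q$. On this ball $\varphi$ is twice continuously differentiable, and all first and second partial derivatives of its components are at most $\beta$ in absolute value.*
2. *For every $\xi\in\mathbb R^D$ there are a point $y\in\Omega$ and a coordinate direction $e$ with $|\xi\cdot\partial_e\varphi(y)|\ge\|\xi\|_1/\beta$.*

Given such a map, choose *sites* $y_1,\dots,y_D\in\Omega$ and coordinate directions $e_1,\dots,e_D$ that maximize $|\det M|$, where $M$ has the columns $\partial_{e_i}\varphi(y_i)$. This is the usual construction of a barycentric spanner [3]. By the second property, $M$ is invertible. By Cramer's rule, $\|M^{-1}\partial_e\varphi(y)\|_\infty\le1$ for all $y\in\Omega$ and all $e$. Applying the second property to the rows of $M^{-1}$, and the first to the entries of $M$, we obtain
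$$\|M^{-1}\|_\infty\le\beta,\qquad\|M\|_\infty\le\beta^2.\tag{1}$$
Thus $\psi=M^{-1}\varphi$ has first and second derivatives bounded by $\beta^2$ near the sites, and $\partial_{e_i}\psi(y_i)$ is the $i$-th unit vector.

**Lemma 7.** *There is a constant $c_1$ such that the following holds for large $\beta$. For every $\beta$-regular $\varphi$ there is a multiset $Z$ of points in $Q$, with $1\le|Z|\le\beta^8$, that has the following property. With probability at least $1-2^{-\beta}$, a set of at least $\beta^{c_1}$ independent uniform points in $Q$ contains, for every $\tau\in[-1,1]^D$, a subset $Y_\tau$ with $|Y_\tau|=|Z|$ and*
$$\Big\|\sum_{y\in Y_\tau}\varphi(y)-\sum_{z\in Z}\varphi(z)-\tau\Big\|_\infty\le2^{-\beta}.$$

*Proof.* Let $m=\beta^7$ and $q=\beta^8$, and let $Z$ consist of $m$ copies of each of $y_1,\dots,y_D$. We first treat a fixed $\tau$.

*Shifting the sites.* The map
$$H(t)=\beta^4\sum_i\big(\psi(y_i+\beta^{-4}t_ie_i)-\psi(y_i)\big)$$
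satisfies $H(0)=0$ and $\|H'-I\|_\infty\le1/\beta$. By Lemma 4 and (1), it takes the value $\beta^4M^{-1}\tau/m$ at some $t$. The points $\tilde y_i=y_i+\beta^{-4}t_ie_i$ then satisfy
$$m\sum_i\varphi(\tilde y_i)=\sum_{z\in Z}\varphi(z)+\tau.\tag{2}$$
The matrix $\tilde M$ with columns $\partial_{e_i}\varphi(\tilde y_i)$ equals $MH'(t)$. Hence $\|\tilde M^{-1}\|_\infty\le2\beta$ and $\|\tilde M\|_\infty\le\beta^2$.

*One trial.* Let $\delta=\beta^{-21}$. Let $Q_i$ be the box centered at $\tilde y_i$ with half-width $\delta$ in direction $e_i$ and half-width $\delta^2$ in all other directions. For independent uniform points $x_i\in Q_i$, consider
$$U=\delta^{-1}\tilde M^{-1}\sum_i\big(\varphi(x_i)-\varphi(\tilde y_i)\big).$$
Condition on the coordinates in the thin directions. As a function of the remaining $D$ coordinates, rescaled to $[-1,1]$, the vector $U$ satisfies the hypotheses of Lemma 4 with $\gamma=2d\beta^3\delta\le\beta^{-17}$. So its distribution is within distance $3\beta^{-16}$ of uniform.

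A *trial* consists of $mq$ independent copies of $U$. Their joint distribution is within distance $3/\beta\le1/4$ of the one in Lemma 5. With probability at least $1/2$, therefore, some $m$ of them have a sum of norm at most $2^{-\beta}$. The sum of $\varphi$ over the $mD$ underlying points then differs from (2) by at most $\delta\beta^22^{-\beta}\le2^{-\beta-1}$.

*Amplification.* Split the given points into $D$ parts of almost equal size. A point lies in $Q_i$ with probability at least $(\delta^2/3)^d$. If $c_1$ is large, a Chernoff bound shows that, except with probability $2^{-\beta^3}$, the $i$-th part has at least $\beta^3mq$ points in $Q_i$ for every $i$. Given which points these are, they are independent and uniform in their boxes. We can thus run $\beta^3$ independent trials, and the total failure probability is at most $2\cdot2^{-\beta^3}$.

Finally, take a union bound over the at most $2^{2\beta^2}$ vectors in $[-1,1]^D$ whose coordinates are multiples of $2^{-\beta}$. Every $\tau$ is within distance $2^{-\beta-1}$ of one of them. □

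Our first application yields the clouds. It is important that the multiset $Z$ does not depend on the sample.

**Lemma 8.** *For large $K$ there is a nonempty multiset $Z$ of $K^{O(1)}$ points in $[-1,1]^d$ with the following property. With probability at least $1-2^{-K}$, a set of $K^{O(1)}$ independent uniform points in $[-1,1]^d$ contains a subset $Y$ with $|Y|=|Z|$ such that every polynomial $g$ of degree at most $K$ satisfies*
$$\Big|\sum_{y\in Y}g(y)-\sum_{z\in Z}g(z)\Big|\le2^{-K}\max_{[-1,1]^d}|g|.$$

*Proof.* Let the components of $\varphi$ be the products $\prod_aT_{j_a}(y_a)$ of Chebyshev polynomials, for $j\in\{0,\dots,K\}^d\setminus\{0\}$. Their first and second derivatives on the cube are at most $K^4$. By orthogonality, the Chebyshev coefficients of any polynomial $g$ are at most $2^d\max|g|$ in absolute value.

We claim that $\varphi$ is $\beta$-regular for $\beta=K^{d+5}$, with $\Omega=[-1+1/\beta,1-1/\beta]^d$. The polynomial $g=\xi\cdot\varphi$ satisfies $\max|g|\ge2^{-d}\|\xi\|_1/D$. It has mean zero under the Chebyshev measure, so it vanishes somewhere in the cube. Hence some partial derivative has absolute value at least $\|\xi\|_1/(d2^{d+1}D)$ at some point. Moving this point into $\Omega$ changes the derivative by at most $dK^4\|\xi\|_1/\beta$, which is of lower order. This proves the claim.

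Now apply Lemma 7 with $\tau=0$. The constant term in the Chebyshev expansion of $g$ cancels because $|Y|=|Z|$. The other terms contribute at most $D2^d2^{-\beta}\max|g|$. □

The second application concerns the passive points. It is false for even $p$.

**Lemma 9.** *Let $\mathcal A\subseteq[-2,2]^d$ consist of $D$ points with pairwise distances at least $\delta$, where $0<\delta\le1$. Then $\varphi(y)=(w(u,y))_{u\in\mathcal A}$ is $\beta$-regular on $[-3,3]^d$ for every $\beta\ge(2D/\delta)^{c'}$, where $c'$ is a constant.*

*Proof.* Let $\nu=\lceil p\rceil$. Since $p$ is not an even integer, the function $g(t)=p|t|^{p-1}\operatorname{sgn}t$ does not agree with a polynomial on $[-1,1]\setminus\{0\}$. So one of its divided differences of order $\nu$ is nonzero. This gives constants $t_0,\dots,t_\nu\in[-1,1]\setminus\{0\}$ and $\lambda_0,\dots,\lambda_\nu$ with
$$\sum_i\lambda_ig(t_i)=1,\qquad\sum_i\lambda_it_i^j=0\quad(0\le j<\nu).$$

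Let $e$ be the first unit vector, and let $\eta$ be a sufficiently small constant times $\delta/D$. Put $\Omega=\{u+\eta t_ie:u\in\mathcal A,\ 0\le i\le\nu\}$. The distance from $\Omega$ to $\mathcal A$ is at least a constant times $\eta$. Within half that distance of $\Omega$, the first and second derivatives of $\varphi$ are $O(\eta^{-2})$. This gives the first property.

For the second, choose $u$ with $|\xi_u|=\|\xi\|_\infty$, and let
$$S_v=\sum_i\lambda_i\,\partial_e\varphi_v(u+\eta t_ie)\qquad(v\in\mathcal A).$$
Then $S_u=\eta^{p-1}$. For $v\ne u$, the derivatives of $\varphi_v$ of order $\nu+1$ are $O(\delta^{p-1-\nu})$ within distance $\delta/2$ of $u$. Taylor's theorem gives
$$|S_v|=O(\eta^\nu\delta^{p-1-\nu})\le\eta^{p-1}\cdot O(\eta/\delta)\le\eta^{p-1}/(2D).$$
Hence $|\sum_v\xi_vS_v|\ge\eta^{p-1}\|\xi\|_\infty/2$. At one of the points $u+\eta t_ie$, the value $|\xi\cdot\partial_e\varphi|$ is therefore at least a constant times $\eta^{p-1}\|\xi\|_1/D$. □

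## 5 The Field of an Alternating Polygon

From now on, $k$ is a large integer, $K=k^{\lceil p\rceil+3}$, and $o(1)$ refers to $k\to\infty$. We identify $\mathbb R^d$ with $\mathbb C\times\mathbb R^{d-2}$ and let $\Gamma$ be the rotation of the first factor by $\pi/K$. The field of the alternating polygon through $y$ is
$$F(x,y)=\sum_{l=0}^{2K-1}(-1)^l\,w(x,\Gamma^ly).$$
It satisfies $F(\Gamma x,y)=-F(x,y)$.

Define $b_j$ by $(1-\zeta)^{p/2}=\sum_{j\ge0}b_j\zeta^j$. Then
$$\frac{b_{j+1}}{b_j}=1-\frac{1+p/2}{j+1}.\tag{3}$$
Because $p/2$ is not an integer, no $b_j$ is zero, and $|b_j|=\Theta(j^{-1-p/2})$.

**Lemma 10.** *Let $x=(Re^{\mathrm i\theta},z)$ and $y=(R'e^{\mathrm i\theta'},z')$ with $R,R'>0$. Define $t\ge0$ by*
$$\cosh t=\frac{R^2+R'^2+\|z-z'\|^2}{2RR'}.$$
*Uniformly for $t\ge1/(4k)$,*
$$F(x,y)=4Kb_K\,(2RR'\sinh t)^{p/2}\,e^{-Kt}\,\big(\cos(K(\theta-\theta'))+o(1)\big).$$

*Proof.* With $\Delta=\theta-\theta'$ we have $\|x-y\|^2=RR'e^t\,|1-e^{-t+\mathrm i\Delta}|^2$. Multiplying the binomial series by its conjugate gives
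$$w(x,y)=(RR'e^t)^{p/2}\sum_{\ell\in\mathbb Z}a_{|\ell|}e^{\mathrm i\ell\Delta},\qquad a_\ell=e^{-\ell t}\sum_{j\ge0}b_jb_{j+\ell}\,e^{-2jt}.$$
The alternating sum over the rotations removes all frequencies except the odd multiples of $K$. Therefore
$$F(x,y)=4K(RR'e^t)^{p/2}\sum_{\ell=K,3K,\dots}a_\ell\cos(\ell\Delta).$$

By (3), we have $0<b_{K+j}/b_K\le1$ and $1-b_{K+j}/b_K\le j(1+p/2)/K$. Also $b_j=O(1)$, $\sum_je^{-2jt}=O(k)$, and $\sum_jje^{-2jt}=O(k^2)$. It follows that
$$a_K=b_Ke^{-Kt}\big((1-e^{-2t})^{p/2}+O(k^2/K)\big),\qquad\sum_{\ell=3K,5K,\dots}|a_\ell|=O\big(k|b_K|e^{-3Kt}\big).$$
The term $(1-e^{-2t})^{p/2}$ is at least a constant times $k^{-p/2}$, so it dominates both $k^2/K$ and $ke^{-2Kt}$. The lemma follows from $e^t(1-e^{-2t})=2\sinh t$. □

## 6 The Active Points

Let $Q=[-3,3]^d$. We select the active points from a sample of $k^{c_2}$ independent uniform points in $Q$, where $c_2$ is a large constant.

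**Rings and groups.** There are rings $0,\dots,2k$ with radii
$$R_0=1,\qquad R_j=R_{j-1}e^{t_j},\qquad t_j=\frac1{3k}+\frac{3j}K.$$
All radii are at most $e^{2/3+o(1)}<1.96$. Ring $2i$ carries one group $C_i$, and ring $2i-1$ carries two groups $A_i$ and $B_i$. Their *phases* are
$$\alpha(C_i)=-i\pi/2,\qquad\alpha(A_i)=\alpha(C_i)+\pi/4,\qquad\alpha(B_i)=\alpha(C_i)+3\pi/4.$$
For two groups in adjacent rings, the cosine of the phase difference is $-1/\sqrt2$ for the pairs $\{B_i,C_i\}$ and $+1/\sqrt2$ for all other pairs.

**Clouds.** Let $\rho=K^{-2}$. A group $G$ in ring $j$ has the anchor $a_G=(R_je^{\mathrm i\alpha(G)/K},0)$ and the $2K$ cells
$$Q_{G,l}=\Gamma^l\big(a_G+\rho[-1,1]^d\big),\qquad0\le l<2K.$$
All cells are disjoint and lie in $[-2,2]^d$.

We apply Lemma 8 in every cell, in the coordinates $\zeta\mapsto\Gamma^l(a_G+\rho\zeta)$. This yields a *cloud* of $\mu=|Z|$ sample points in the cell. For large $c_2$, with probability $1-o(1)$ every cell receives enough points and all $O(kK)$ applications succeed. With probability $1-o(1)$, the sample points also have pairwise distances at least $k^{-2c_2}$. We assume both events.

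The group $G$ is the union of its clouds, and $\mathcal A$ is the union of all groups. Let $\kappa=-\operatorname{sgn}b_K$. For a point $u\in G\cap Q_{G,l}$ in ring $j$, put $\chi(u)=\kappa^j(-1)^l$. A group is *off* if $s=\chi$ on it, and *on* if $s=-\chi$ on it. We write $[G]=0$ and $[G]=1$ for these two states. Switching a group $G'$ on changes the value $\chi(u)f_s(u)$ at a point $u\in\mathcal A\setminus G'$ by
$$I(G',u)=-2\chi(u)\sum_{v\in G'}\chi(v)\,w(u,v).$$

The interaction between rings $j-1$ and $j$ will have strength
$$J_j=4\sqrt2\,K\mu|b_K|\,(2R_{j-1}R_j\sinh t_j)^{p/2}e^{-Kt_j}.$$
From the definition of $t_j$ we get
$$J_{j+1}=(e^{-3}+o(1))J_j,\qquad\mu K^{-O(1)}e^{-K/(3k)-6k}\le J_j\le1.\tag{4}$$
Finally, define the *input* of a group by
$$\lambda(A_i)=\lambda(B_i)=[C_{i-1}],\qquad\lambda(C_i)=[A_i]-[B_i]\qquad(1\le i\le k).$$

**Lemma 11.** *Let $u$ belong to a group $G$ in ring $j\ge1$. If each group outside ring $j$ is on or off, then*
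$$\Big|\sum_{G'\text{ outside ring }j}[G']\,I(G',u)-\lambda(G)J_j\Big|\le J_j/8.$$

*Proof.* Let $G'$ lie in ring $j'\ne j$. The center of each cell of $G'$ has distance at least $1/(4k)$ from $u$. In the coordinates $\zeta\in[-1,1]^d$ of such a cell, $w(u,\cdot)$ therefore has the form $W(1+g(\zeta))^{p/2}$, where $W=O(1)$ and $g$ is a quadratic polynomial with $|g|\le1/4$.

Truncating the binomial series gives a polynomial of degree at most $K$ that approximates this function within $O(2^{-K})$. By Lemma 8, replacing the cloud by the copy of $Z$ in its cell changes the sum of $w(u,\cdot)$ by $O(\mu2^{-K})$.

Write $u=\Gamma^lu_0$ with $u_0\in Q_{G,0}$. Summing over the cells of $G'$ and using the symmetry of $F$, we obtain
$$I(G',u)=-2\kappa^{j+j'}\sum_{\zeta\in Z}F(u_0,a_{G'}+\rho\zeta)+O(K\mu2^{-K}).$$
By (4), the error term is $o(J_j/k)$. In Lemma 10, each pair $(u_0,a_{G'}+\rho\zeta)$ has the parameters
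$$t=|\ln(R_j/R_{j'})|+O(k\rho),\qquad K(\theta-\theta')=\alpha(G)-\alpha(G')+O(K\rho),$$
and $Kk\rho=o(1)$.

If $|j-j'|=1$, then $-\kappa^{j+j'}b_K=|b_K|$, and so
$$I(G',u)=\big(\sqrt2\cos(\alpha(G)-\alpha(G'))+o(1)\big)\,J_{\max(j,j')}.$$
If $|j-j'|\ge2$, then $e^{-Kt}=O(e^{-2K/(3k)})$. Since $K\ge k^4$, (4) gives $I(G',u)=o(J_j/k)$.

Thus ring $j-1$ contributes $(\lambda(G)+o(1))J_j$ to the sum. Ring $j+1$, if present, contributes at most $(2e^{-3}+o(1))J_j$ in absolute value. All other rings together contribute $o(J_j)$. The claim follows because $2e^{-3}<1/8$. □

**Lemma 12.** *There is a vector $h\in\mathbb R^{\mathcal A}$ with $\|h\|_\infty=O(|\mathcal A|)$ such that the following holds. Let $s$ be a cut of a finite set $X\supseteq\mathcal A$ in which $C_0$ is on, all other groups are off, and*
$$\Big|\sum_{y\in X\setminus\mathcal A}s(y)w(u,y)-h(u)\Big|\le2^{-K}\qquad\text{for all }u\in\mathcal A.\tag{5}$$
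*Then an improving sequence of length at least $2^k$ starts at $s$.*

*Proof.* Fix an order on each group. Let $G^+$ denote switching $G$ on by moving its points in this order, and let $G^-$ denote switching it off in the reverse order. Let $\mathrm{Up}_{k+1}$ and $\mathrm{Down}_{k+1}$ be empty, and for $1\le i\le k$ define
$$\begin{aligned}\mathrm{Up}_i&=A_i^+,\ C_i^+,\ \mathrm{Up}_{i+1},\ B_i^+,\ C_i^-,\ \mathrm{Down}_{i+1},\\ \mathrm{Down}_i&=B_i^-,\ C_i^+,\ \mathrm{Up}_{i+1},\ A_i^-,\ C_i^-,\ \mathrm{Down}_{i+1}.\end{aligned}$$
Consider the groups with index at least $i$. By induction, $\mathrm{Up}_i$ leads from the state in which they are all off to the state in which exactly $A_i$ and $B_i$ are on, and $\mathrm{Down}_i$ leads back. So $\mathrm{Up}_1$ can be executed from $s$, and it has at least $2^k$ moves. It has two further properties.

First, a group $G$ is switched on only when $\lambda(G)=1$, and off only when $\lambda(G)=0$. For $C_i$ this is visible in the definition. For $A_i$ and $B_i$ it holds because $\mathrm{Up}_i$ runs only while $C_{i-1}$ is on, and $\mathrm{Down}_i$ only while it is off.

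Second, whenever a given point $u$ moves, the other points of its ring are in the same configuration. Within the group of $u$, exactly the predecessors of $u$ differ from $\chi$ at that moment. Moreover, $A_i$ is switched only while $B_i$ is off, and $B_i$ only while $A_i$ is on.

For $u$ in ring $j\ge1$, let $s^u$ denote this configuration, extended by $\chi$ to all other rings. Define
$$h(u)=-\chi(u)\frac{J_j}2-\sum_{v\in\mathcal A\setminus\{u\}}s^u(v)\,w(u,v),$$
and put $h=0$ on $C_0$. By (4) we have $2^{-K}\le J_j/8$. So (5) and Lemma 11 show that, whenever $u\in G$ is about to move, the current field $f$ satisfies
$$\big|\chi(u)f(u)-(\lambda(G)-\tfrac12)J_j\big|\le J_j/4.$$
When $G$ is being switched on, $\lambda(G)=1$ and the improvement is $\chi(u)f(u)$. When it is being switched off, $\lambda(G)=0$ and the improvement is $-\chi(u)f(u)$. In both cases the improvement is at least $J_j/4>0$. □

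We call a cut *primed* if it satisfies the hypotheses of Lemma 12.

## 7 The Passive Points

Let $X$ be as in Theorem 2. Put
$$\Lambda=n^{1/(50d)},\qquad k=\lfloor\Lambda^{1/c_3}\rfloor.$$
The constant $c_3$ is chosen so large that $\Lambda$ exceeds each of the finitely many polynomials in $k$ that occur below. None of these depends on $c_3$. Then choose $c>0$ so that $4n^c\le k$ for large $n$.

Scaling and translating $X$ does not change its improving sequences. We use this to arrange that, with probability $1-o(1)$,

- **(P1)** $X\subseteq[-k,k]^d$, and $X$ includes a sample of at least $n/\Lambda$ independent uniform points in $[-8,8]^d$.

In the uniform model this is immediate. In the Gaussian model, divide all coordinates by $\sigma$. The means now lie in a cube of side length at most $k/4$. At least $n/k^d$ of them lie in a common unit cube, which we translate to $[0,1]^d$. Each corresponding point has a density bounded below by a positive constant on $[-8,8]^d$. It can therefore be generated by first tossing a coin with constant success probability, and drawing the point uniformly from $[-8,8]^d$ on success. A Chernoff bound for the coins and the Gaussian tail bound give (P1).

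Let $s_0$ be a uniformly random cut. With probability $1-o(1)$ we also have:

- **(P2)** $|f_{s_0}(x)|\le\Lambda\sqrt n$ for all $x\in X$.
- **(P3)** Every ball of radius $\Lambda^{-7}$ with center in $[-7,7]^d$ contains at least $n^{0.8}$ points of each sign.

Property (P2) follows from Hoeffding's inequality, because all weights are at most $(2\sqrt d\,k)^p\le\sqrt\Lambda$. For (P3), tile $[-8,8]^d$ by equal cubes of diameter between $\Lambda^{-7}/2$ and $\Lambda^{-7}$. In each tile, the expected number of points of each sign is at least a constant times $n\Lambda^{-7d-1}\ge n^{0.85}$, so a Chernoff bound applies.

From the uniform points that fall into $Q$, take three disjoint batches of size $k^{O(1)}$. With probability $1-o(1)$, the first batch yields the set $\mathcal A$ of Section 6. By Lemma 9, the map $\varphi(y)=(w(u,y))_{u\in\mathcal A}$ is $\beta$-regular, where $\beta\ge K+2$ is a fixed power of $k$. The other two batches $Y^+$ and $Y^-$ are independent of the first. With probability $1-o(1)$, both satisfy the conclusion of Lemma 7 for $\varphi$.

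We assume all these events. The next lemma is then deterministic.

**Lemma 13.** *Let $1\le V\le n^{0.6}$. Let $s$ be a cut that agrees with $s_0$ on $X\cap Q$ and satisfies $|f_s(u)|\le V$ for all $u\in\mathcal A$. Then there is a primed cut that differs from $s$ in at most $\Lambda V$ points, all of which lie in $Q$.*

*Proof.* We modify $s$ in three rounds. The modifications need not be improving.

First, set $C_0$ on and all other groups off, make $Y^+$ positive, and make $Y^-$ negative. This changes $k^{O(1)}$ signs. The residual
$$r=h-\sum_{y\in X\setminus\mathcal A}s(y)\varphi(y)$$
now satisfies $\|r\|_\infty\le V+k^{O(1)}$.

Second, we reduce the residual greedily. Let $y_i$, $e_i$, $M$, and $\psi$ be as in Section 4, and put $t=\beta^{-4}$. Suppose that some coordinate $i$ of $M^{-1}r$ exceeds $\beta^{-2}$ in absolute value, and let $\epsilon$ be its sign. Choose a positive point $y$ within distance $1/\Lambda$ of $y_i$, and a negative point $y'$ within distance $1/\Lambda$ of $y_i+\epsilon te_i$. Both are chosen outside $\mathcal A\cup Y^+\cup Y^-$ and among the points not used before. They lie in $Q$ by Definition 6.

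Changing both signs subtracts $2(\psi(y')-\psi(y))$ from $M^{-1}r$. By Taylor's theorem, this vector is $2\epsilon t$ times the $i$-th unit vector, up to an error of $\ell_1$-norm at most
$$\beta^3t^2+4d\beta^3/\Lambda\le t.$$
Hence $\|M^{-1}r\|_1$ decreases by at least $t$. By (1), the process stops after at most $\beta^6(V+k^{O(1)})$ iterations. Property (P3) guarantees that suitable points are available throughout. At the end, $\|r\|_\infty\le\|M\|_\infty\beta^{-2}\le1$.

Third, apply Lemma 7 to $Y^+$ with $\tau=0$ and to $Y^-$ with $\tau=r/2$, and change the signs of the two subsets obtained. The two sums over $Z$ cancel. The new residual has norm at most $4\cdot2^{-\beta}\le2^{-K}$, which is (5). In total we have changed at most $k^{O(1)}V\le\Lambda V$ signs. □

*Proof (Theorem 2).* By (P2), Lemma 13 applies to $s=s_0$ with $V=\Lambda\sqrt n$. So a primed cut exists, and Lemma 12 gives an improving sequence of length at least $2^k\ge2^{n^c}$. □

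## 8 Starting from a Random Cut

Let $p=1$. We now have to carry out the sign changes of Lemma 13 by improving moves. For this we build a tiny square outside $Q$ with alternating signs at its corners. Its field is strong at the corners, so further moves there are improving, but it is weak on $Q$. By unbalancing the square, we can temporarily give the field on $Q$ either sign.

*Proof (Theorem 3).* Let $v_1,v_2,v_3,v_4$ be the corners, in cyclic order, of a square with side length $\eta=\Lambda^{-2}$ and $v_1=(6,0,\dots,0)$. A point is *at* $v_i$ if its distance from $v_i$ is at most $\Lambda^{-7}$.

*The initial field.* With probability $1-o(1)$, the number of points in $Q$ is at least a constant times $n/\Lambda$. Each of them has distance at least $3$ from $v_1$. By Erdős' inequality [11], a sum with independent random signs and at least $N$ coefficients of size at least $1$ lies in a given unit interval with probability $O(N^{-1/2})$. Hence $|f_{s_0}(v_1)|\ge\sqrt n/\Lambda$ with probability $1-o(1)$.

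By the triangle inequality and Hoeffding's inequality, with probability $1-o(1)$ all points $y\in X$ at $v_1$ satisfy $|f_{s_0}(y)-f_{s_0}(v_1)|\le\Lambda^{-6}\sqrt n$. Negating $s_0$ preserves (P2), (P3), and all improvements. So we may assume that
$$f_{s_0}(y)\le-\sqrt n/(2\Lambda)\qquad\text{for all }y\in X\text{ at }v_1.\tag{6}$$

*The moves at the square.* A move at $v_1$ or $v_3$ turns a negative point there into a positive one. A move at $v_2$ or $v_4$ does the opposite. Let $T=\lceil\Lambda^5\sqrt n\rceil$ and $T'=\lceil\Lambda^3\sqrt n\rceil$. We perform the following stages, for which (P3) supplies enough points.

| Stage | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Corner | $v_1$ | $v_2$ | $v_4$ | $v_3$ | $v_2$ | $v_1$ | $v_2$ | $v_1$ |
| Moves | $2T$ | $T$ | $2T$ | $2T$ | $T$ | $T'$ | $2T'$ | $T'$ |

Let $m_i$ be the number of moves made so far at $v_i$, with indices taken modulo $4$. From the end of Stage 5 on, $m_i=2T+O(T')$ for all $i$. For $x\in Q$, the sum $\sum_i(-1)^iw(x,v_i)$ is a mixed second difference, so it is $O(\eta^2)$. Each of $T\eta^2$, $T'\eta$, and $T\Lambda^{-7}$ is $O(\Lambda\sqrt n)$. From the end of Stage 5 on, the moves at the square have therefore changed the field at $x\in Q$ by
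$$2(m_1-m_2+m_3-m_4)\,w(x,v_1)+O(\Lambda\sqrt n).\tag{7}$$
The alternating sum in (7) equals $T'$ after Stage 6, $-T'$ after Stage 7, and $0$ after Stage 8.

*The moves in $Q$.* Let $s$ be the cut obtained from $s_0$ by all eight stages. By (P2) and (7), Lemma 13 applies to $s$ with $V=O(\Lambda\sqrt n)$. It gives a set $S\subseteq X\cap Q$ of $O(\Lambda^2\sqrt n)$ points whose sign changes make $s$ primed. We move the positive points of $S$ directly after Stage 6, and the negative points of $S$ directly after Stage 7. The combined sequence leads from $s_0$ to a primed cut.

*All moves are improving.* During Stage 1, the field at any point at $v_1$ changes by $O(T\Lambda^{-7})=O(\sqrt n/\Lambda^2)$. By (6) it remains negative, so these moves are improving.

A later move at $v_i$ has improvement
$$2\eta\,(m_{i-1}+m_{i+1}-\sqrt2\,m_{i+2})+O(\Lambda^2\sqrt n).$$
The error term accounts for $f_{s_0}$, for the moves in $S$, and for the distances of the moved points from their corners. In Stages 2 to 5, the expression in parentheses equals, respectively,
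$$2T,\qquad(2-\sqrt2)T,\qquad(3-2\sqrt2)T,\qquad(4-2\sqrt2)T.$$
In Stages 6 to 8 it is $(4-2\sqrt2+o(1))T$. All these values are positive multiples of $T$, and $\eta T\ge\Lambda^3\sqrt n$ dominates the error.

Finally, while the points of $S$ move, (P2) and (7) show that the field at $x\in X\cap Q$ is $\pm2T'w(x,v_1)+O(\Lambda^2\sqrt n)$. It is positive after Stage 6 and negative after Stage 7, so these moves are improving too. Lemma 12 extends the sequence by at least $2^k$ steps. □

## 9 Bounding the Expected Number of Steps

It remains to treat even $p$. We may assume $\sigma\le1$, since otherwise we can divide all coordinates by $\sigma$.

Every field is now a polynomial of degree at most $p$, with $D=\binom{p+d}d$ coefficients. Let $\|g\|$ denote the largest absolute value of a coefficient of $g$. Let $\mathcal F$ be the event that $X\not\subseteq[-n,n]^d$. Then $\Pr[\mathcal F]=O(2^{-n})$. Outside $\mathcal F$, all cut weights and all norms $\|f_s\|$ are bounded by some $P=n^{O(1)}$.

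The inequality of Carbery and Wright [6] states that a nonzero polynomial $g$ of degree at most $p$ in a Gaussian vector $x$ satisfies $\Pr[|g(x)|\le\delta\,\mathbf E[g(x)^2]^{1/2}]=O(\delta^{1/p})$. Suppose that $x$ has mean in $[0,1]^d$ and standard deviation $\sigma$. After an affine substitution, the equivalence of norms on polynomials of degree at most $p$ gives $\|g\|=O(\sigma^{-p})\,\mathbf E[g(x)^2]^{1/2}$. Hence
$$\Pr[|g(x)|\le\delta]=O\big(\sigma^{-1}(\delta/\|g\|)^{1/p}\big).\tag{8}$$

**Lemma 14.** *Let $p$ be even, $r=2p(D+1)+1$, and $\varepsilon>0$. The probability that $\mathcal F$ does not occur and some improving sequence of length $2^r$ has total improvement at most $\varepsilon$ is at most $\mathrm{poly}(n,1/\sigma)\cdot\varepsilon$.*

*Proof.* We may assume $\varepsilon\le1$. An improving sequence never repeats a cut, so at least $r$ different points move. Let $x_1,\dots,x_r$ be the first $r$ of them, in the order of their first moves. Let $g_i$ be the field just before the first move of $x_i$. Then $|g_i(x_i)|\le\varepsilon$, and
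$$g_i=g_1+2\sum_{j<i}\lambda_{ij}\,w(\cdot,x_j)\qquad\text{with }\lambda_{ij}\in\{-1,0,1\}.\tag{9}$$

Suppose first that two of the $g_i$ have norm at most $2\sqrt\varepsilon$. They belong to different cuts, so their difference is $2\sum_j\lambda_jw(\cdot,x_j)$ for some nonzero $\lambda\in\{-1,0,1\}^r$. In $w(\cdot,y)$, the $(p-1)$-th power of the $a$-th variable has coefficient $-py_a$. Therefore $\|\sum_j\lambda_jx_j\|_\infty\le\sqrt\varepsilon$. Using two coordinates and a union bound, we see that such a relation exists with probability at most $(3n)^r\varepsilon/\sigma^2$.

Otherwise, round the coefficients of $g_1$ to multiples of $\varepsilon$. Call the result $\hat g_1$, and define $\hat g_i$ from it as in (9). For at least $r-1$ indices $i$ we have
$$\|\hat g_i\|\ge\sqrt\varepsilon\qquad\text{and}\qquad|\hat g_i(x_i)|\le(1+Dn^p)\varepsilon.\tag{10}$$
There are $O(n^r(P/\varepsilon)^D)$ choices for the labels of the $r$ points, the $\lambda_{ij}$, the $r-1$ indices, and $\hat g_1$. For a fixed choice, $\hat g_i$ depends only on $x_1,\dots,x_{i-1}$. By (8), the conditional probability of (10) given these points is $O(n\varepsilon^{1/(2p)}/\sigma)$. So the second case has probability at most
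$$\mathrm{poly}(n,1/\sigma)\cdot\varepsilon^{-D+(r-1)/(2p)}=\mathrm{poly}(n,1/\sigma)\cdot\varepsilon.\qquad\square$$

*Proof (Theorem 1).* For (a), let $L\le2^n$ be the length of the longest improving sequence. If $L\ge t2^r$ and $\mathcal F$ does not occur, then some $2^r$ consecutive steps have total improvement at most $P/t$. Lemma 14 gives
$$\mathbf E[L]\le2^r\Big(1+\sum_{t=1}^{2^n}\Big(\Pr[\mathcal F]+\frac{\mathrm{poly}(n,1/\sigma)}t\Big)\Big)=\mathrm{poly}(n,1/\sigma).$$

For (b), let the adversary place all points at the origin. By scaling, the distribution of $L$ does not depend on $\sigma$. Theorem 2 with $\sigma=1$ yields $\mathbf E[L]\ge(1-o(1))2^{n^c}$, and the claim follows after decreasing $c$. □

## 10 Concluding Remarks

Among the powers of the Euclidean distance, FLIP has polynomial smoothed complexity exactly when the weight is a polynomial in the coordinates. These are the cases in which the passive points can be summarized by constantly many numbers, as in [14]. Within this family, the property on which that proof rests is therefore also necessary for its conclusion.

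Our exponent $c$ is small, and we have not tried to optimize it. The construction needs two dimensions, so the line remains open. Theorem 3 is proved only for $p=1$, and we do not know for which other exponents a random initial cut admits long sequences.

The long sequences consist of exponentially small improvements selected by an adversarial pivot rule. They do not rule out that choosing the best or a random improving move is fast on Euclidean instances. By Theorem 3, however, a proof of such a bound has to use the pivot rule, even if both the points and the initial cut are uniformly random.

## References

1. O. Angel, S. Bubeck, Y. Peres, and F. Wei. Local max-cut in smoothed polynomial time. In *Proc. of 49th STOC*, 2017.
2. D. Arthur, B. Manthey, and H. Röglin. Smoothed analysis of the k-means method. *JACM*, 58(5):19, 2011.
3. B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 74(1), 2008.
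4. L. Becchetti, A. da Cunha, A. Clementi, F. d'Amore, H. Lesfari, E. Natale, and L. Trevisan. On the multidimensional random subset sum problem. arXiv:2207.13944.
5. A. Bibak, C. Carlson, and K. Chandrasekaran. Improving the smoothed complexity of FLIP for max cut problems. arXiv:1807.05665.
6. A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8(3), 2001.
7. X. Chen, C. Guo, E.-V. Vlatakis-Gkaragkounis, M. Yannakakis, and X. Zhang. Smoothed complexity of local max-cut and binary max-CSP. In *Proc. of 52nd STOC*, 2020.
8. M. Dyer and A. Frieze. Probabilistic analysis of the multidimensional knapsack problem. *Math. Oper. Res.*, 14(1), 1989.
9. R. Elsässer and T. Tscheuschner. Settling the complexity of local max-cut (almost) completely. In *Proc. of 38th ICALP*, 2011.
10. M. Englert, H. Röglin, and B. Vöcking. Worst case and probabilistic analysis of the 2-Opt algorithm for the TSP. *Algorithmica*, 68(1), 2014.
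11. P. Erdős. On a lemma of Littlewood and Offord. *Bull. AMS*, 51, 1945.
12. M. Etscheid. *Beyond Worst-Case Analysis of Max-Cut and Local Search*. PhD thesis, University of Bonn, 2018.
13. M. Etscheid and H. Röglin. Smoothed analysis of local search for the maximum-cut problem. In *Proc. of 25th SODA*, 2014.
14. M. Etscheid and H. Röglin. Smoothed analysis of the squared Euclidean maximum-cut problem. In *Proc. of 23rd ESA*, 2015.
15. W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, 2nd edition, 1971.
16. L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 73(2), 1987.
17. A. Kaznatcheev, D. Cohen, and P. Jeavons. Representing fitness landscapes by valued constraints to understand the complexity of local search. *JAIR*, 69, 2020.
18. G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Struct. Algorithms*, 12(1), 1998.
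19. B. Manthey, N. Morawietz, J. van Rhijn, and F. Sommer. Complexity of local search for Euclidean clustering problems. arXiv:2312.14916.
20. B. Manthey and J. van Rhijn. Worst-case and smoothed analysis of the Hartigan–Wong method for k-means clustering. arXiv:2309.10368.
21. L. Michel and A. Scott. Superpolynomial smoothed complexity of 3-FLIP in local max-cut. arXiv:2310.19594.
22. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SICOMP*, 20(1), 1991.
23. D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *JACM*, 51(3), 2004.
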